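# Real Royal Road Functions with a Nearly Maximal Gap for Population Size Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storch and Wegener (2004) showed that crossover can be essential for a genetic algorithm with two individuals, provided that the algorithm rejects duplicates. Here an explicit function on $\{0,1\}^n$ with a unique optimum is constructed for which no such diversity mechanism is needed. The (2+1)GA optimizes it in polynomial expected time from every initial population. This holds with and without the duplicate check, for uniform and for one-point crossover, and for every constant crossover probability in $(0,1)$. Every algorithm that uses only unbiased mutations and sees only fitness values needs $2^n/n^{O(1)}$ evaluations. Up to the polynomial factor this is the cost of random search, so no larger bound is possible. The polynomial bound for the GA has a high degree. For the GA with duplicate check and one-point crossover, a second function has a lower bound of the same size and is solved with probability $1-O(1/n)$ in the optimal time $O(n\log n)$.

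## 1 Introduction and History

A real royal road function is easy for a simple genetic algorithm (GA) and exponentially hard for evolutionary algorithms (EAs) without crossover. The first examples are due to Jansen and Wegener (2005) and use populations of linear size. Storch and Wegener (2004) reduced the population size to 2. For uniform and for one-point crossover they gave functions that their (2+1)GA solves in $O(n^2)$ steps with probability $1-O(1/n)$. For one-point crossover they also obtained expected time $O(n^6)$ on a further function. A polynomial expected time for uniform crossover is announced in their report without proof. Evolution strategies need exponential time on all these functions.

The (2+1)GA of Storch and Wegener never accepts a copy of a current individual. This rule lets one individual stay at a local optimum while the other travels far away. The exponential gap of Sudholt (2005) for two individuals relies on fitness sharing instead. Without diversity mechanisms, and with constant crossover probability, the speed-up proved for jump functions is a factor of roughly $n$ (Dang et al. (2018); see Opris and Antipov (2026) for a recent account). On the side of lower bounds, Dang, Opris, and Sudholt (2023) proved $2^{\Omega(n)}$ for all elitist algorithms with unbiased mutation on bi-objective royal roads.

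Two questions remain. Can crossover be essential for two individuals if nothing protects their diversity? And how large can the gap be? We construct one function $F_n$ that answers both.

- The (2+1)GA optimizes $F_n$ in polynomial expected time from every initial population. This holds for both crossover operators, for every constant crossover probability in $(0,1)$, and with or without the duplicate check (Theorem 12).
- Every unary unbiased black-box algorithm in the sense of Lehre and Witt (2012), elitist or not, finds the optimum within $t$ evaluations with probability at most $t\,n^{O(1)}2^{-n}$ (Proposition 5).

Random search needs $2^n$ evaluations in expectation, so the lower bound is optimal up to the polynomial factor. It concerns algorithms that select by fitness values and do not compare genotypes. Our upper bound is $O(n^{95})$, and we have not tried to reduce the degree.

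Section 2 describes the algorithms. Section 3 treats a much simpler function for the GA with duplicate check and one-point crossover. It improves the time $O(n^2)$ of Storch and Wegener to the optimal $O(n\log n)$ at the same success probability (Theorem 2). Its lower bound $2^n/n^{O(1)}$ holds for all algorithms that treat the bit positions symmetrically, including those with distance-based diversity mechanisms (Proposition 1). Section 4 defines $F_n$ and proves the lower bound, and Section 5 analyses the GA on $F_n$.

Several ingredients come from elsewhere. Representing a bit by the parity of two bits, so that a nonlinear check bit can be added without losing regularity, is the idea behind the perfect codes of Vasil'ev (1962). The regularity in question is that of an equitable partition (see Godsil and Royle (2001)). Our corridors are related to the long paths of Horn, Goldberg, and Deb (1994). It is known in population genetics that recombination changes how a population spreads over a plateau (Klug, Park, and Krug (2019)). Observing a population only when it has collapsed is a standard method for rare mutations (Fudenberg and Imhof (2006)).

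## 2 The Steady-State (2+1)GA and Its Competitors

Throughout, $n$ is sufficiently large, logarithms have base 2, and $\tilde O$ hides powers of $\log n$. Bits and bit strings are added modulo 2, and $\|z\|$ is the number of ones in $z$. The crossover probability $p\in(0,1)$ is a constant.

> **(2+1)GA**
>
> **Initialization:** Draw two different points $z_1,z_2$ uniformly at random.
>
> **Search:** Let the *base* be $z_1$ or $z_2$ with probability $(1-p)/2$ each, and crossover$(z_1,z_2)$ with probability $p$. Obtain the offspring $z$ by flipping each bit of the base independently with probability $1/n$.
>
> **Selection:** If the *duplicate check* is used and $z\in\{z_1,z_2\}$, discard $z$. Otherwise delete one of $z_1,z_2,z$, chosen uniformly among those of worst fitness.

Uniform crossover takes each bit independently from a random parent. One-point crossover orders the parents randomly, picks one of the $n-1$ cuts uniformly, and joins the prefix of the first parent to the suffix of the second. The algorithm of Storch and Wegener is the version with the check and $p=1/3$. Without the check, the two individuals may be equal.

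All operators commute with translations $z\mapsto z+\tau$. Taking $\tau=z_1+z_2$ shows that the offspring is exactly as likely to equal $z_1$ as to equal $z_2$.

A *unary unbiased algorithm* creates each search point either uniformly at random or by flipping a uniformly random set of $\rho$ positions in an earlier point. It may choose the earlier point and $\rho\in\{0,\dots,n\}$ in any way from its own random bits and all fitness values seen so far. This covers all population sizes, all fitness-based selection schemes, and all mutation rates, including adaptive and heavy-tailed ones. It includes the (2+1)GA without check when crossover is switched off.

More generally, an algorithm is *position-symmetric* if permuting the positions of all earlier search points, while keeping their fitness values, permutes the distribution of the next point in the same way. Such an algorithm may also use duplicate checks, crowding, or fitness sharing based on Hamming distances.

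## 3 A Fast Real Royal Road for One-Point Crossover

We keep the plan of Storch and Wegener, in which one individual waits at a local optimum while the other climbs to a second one. However, only $O(\log n)$ bits steer this process. On the remaining bits the function is symmetric except at its optimum.

Let $m=\lceil2\log n\rceil$ and $N=n-3m$. Write $z=(u,x)$, where $u$ consists of three blocks of $m$ bits and $x\in\{0,1\}^N$. Call $z$ *safe* if each block contains at least three zeros. Let $Q$ be the set of points with $u=1^{3m}$. The *path* consists of the points $a_i=(1^i0^{3m-i},0^N)$ for $0\le i\le3m-2$. Put
$$a^*=(1^{3m-1}0,\ 0^N),\qquad z^*=(1^{3m-1}0,\ 0^{\lceil N/2\rceil}1^{\lfloor N/2\rfloor}),$$
$$f_n(z):=\begin{cases}5n&\text{if }z=z^*,\\ 4n&\text{if }z=a^*,\\ 2n+\|x\|&\text{if }z\in Q,\\ n+i&\text{if }z=a_i,\\ n-\|z\|&\text{if $z$ is safe and not on the path},\\ 0&\text{otherwise.}\end{cases}$$

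**Proposition 1.** *A position-symmetric algorithm optimizes $f_n$ within $t$ evaluations with probability $O(t\,n^{13/2}\,2^{-n})$.*

*Proof.* Change the value of $z^*$ to 0. This does not affect the run until $z^*$ is evaluated. The new function is invariant under permutations of the positions of $x$. Hence all $\binom N{\lfloor N/2\rfloor}=\Omega(2^n/n^{13/2})$ images of $z^*$ under these permutations are equally likely to occur among the first $t$ points. □

**Theorem 2.** *The* (2+1)GA *with duplicate check and one-point crossover optimizes $f_n$ within $O(n\log n)$ steps with probability $1-O(1/n)$.*

*Proof.* We exclude two events of probability $o(1/n)$: that an initial point is unsafe, and that one of the first $O(n\log n)$ mutations flips three or more bits of $u$. Points of fitness 0 are then never accepted.

We use the usual multiplicative drift argument. Suppose that an integer $X\in[0,n]$ never increases and decreases with probability $\Omega(X/n)$ per step. Its expectation shrinks by a factor $1-\Omega(1/n)$ per step. By Markov's inequality, $X=0$ after $O(n\log n)$ steps with probability $1-O(1/n)$.

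Crossover of two safe points copies at least one of the first two blocks from a single parent. So the offspring has a zero among its first $2m$ bits. The drift argument, applied to the number of ones of the better individual, shows that some $a_i$ with $i<2m$ is created within $O(n\log n)$ steps. Its third block is $0^m$. While the other individual is safe, the base therefore has at least three zeros in this block, and $Q$ is not entered. The next new path point leaves both individuals on the path.

Each step advances along the path, or from its end to $a^*$, with probability $\Omega(1/n)$. By Chernoff bounds, the at most $3m$ advances take $O(n\log n)$ steps with probability $1-O(1/n)$. From two path points, $Q$ can be entered with at most two flips in $u$ only if $a_{3m-2}$ is present. This has probability at most $n^{-2}$ per step, against $\Omega(1/n)$ for creating $a^*$. So $a^*$ is found before $Q$ with probability $1-O(1/n)$.

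Now $a^*$ stays in the population and is not duplicated. With probability $\Omega(1/n)$ per step, a mutation of $a^*$ moves the second individual into $Q$. There it reaches $1^n$ by the drift argument. Finally, each step creates $z^*$ from $a^*$ and $1^n$ with probability $\Omega(1/n)$. Each of these three phases ends within $O(n\log n)$ steps with probability $1-O(1/n)$. □

The order $n\log n$ is optimal for every function with a unique optimum, by the coupon collector's argument. With probability $1-o(1)$, both initial points are wrong in $n/5$ common positions, and one of these positions is not mutated in the first $\frac12n\ln n$ steps.

## 4 A Real Royal Road Without Diversity Mechanisms

Without the duplicate check, the population collapses to one point with constant probability in each step. We therefore use only crossovers between nearby points, and let their small effects add up.

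The function has a plateau shaped like the state graph of a program. This program tests the *data bits* one after another and corrects those that are 0. Crossover will push the population forward along the edges of the graph, and it will slightly favor the branch that corresponds to the tested bit. Fitness values will reveal neither effect to a unary unbiased algorithm.

Let $k=50$, $L=\lceil\log n\rceil$, and $r=2k\lceil\log(n+1)\rceil$. A search point has $O(\log n)$ control bits, specified below. From now on $N$ denotes the number of remaining bits, which form the data $x\in\{0,1\}^N$.

For $t<2^{m-1}$ there is a binary BCH code of length $2^m-1$ with at most $mt$ check bits and minimum distance at least $2t+1$ (MacWilliams and Sloane (1977)). Shortening such a code with $t=2k$ gives a linear map $\sigma:\{0,1\}^N\to\{0,1\}^r$ whose nonzero kernel words have weight greater than $4k$. We call $\sigma(x)$ the *syndrome* of $x$. For $0\le j<2^L$ let $i(j)=1+(j\bmod N)$, and let $e_i$ be the $i$th unit vector.

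**The graph.** A *junction* is a triple $(j,\kappa,s)$ consisting of an address $j$ modulo $2^L$, an integer counter $\kappa$ with $|\kappa|<n^2$, and $s\in\{0,1\}^r$. Two *corridors* start at each junction.

- The corridor of type 1 leads to $(j,\kappa+1,s)$. If $\kappa+1=n^2$, it leads to $(j+1,0,s)$ instead.
- The corridor of type 0 leads to $(j,\kappa-1,s)$. If $\kappa-1=-n^2$, it leads to $(j+1,0,s+\sigma(e_{i(j)}))$ instead and is called *correcting*.

Represent each corridor by a path of length $2n^2$. This gives a bipartite graph with $n^{O(1)}$ vertices and maximum degree at most 6.

**Lemma 3.** *Let a bipartite graph have at most $2^\ell$ vertices and maximum degree at most 6. Replacing each edge by a path of length $2\ell+3$ yields an induced subgraph of the hypercube of dimension $4\ell+12$.*

*Proof.* Name each vertex by an $\ell$-bit number followed by its complement. Names have exactly $\ell$ ones and mutual distance at least 2. Label the edges greedily with 11 labels so that incident edges get different labels.

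A word consists of two registers for names, 11 label bits, and a side bit. A left vertex $v$ receives the word $(\mathrm{name}(v),0,0,0)$ and a right vertex $v'$ the word $(0,\mathrm{name}(v'),0,1)$. The path from $v$ to $v'$ sets the label bit of the edge, writes the ones of $\mathrm{name}(v')$ one by one, sets the side bit, erases the ones of $\mathrm{name}(v)$ one by one, and clears the label bit.

Consider two vertices of the subdivision whose words have distance at most 1. If both side bits are 0, the first registers hold the same complete name. If both words have a label bit set, it is the same bit, so the vertices lie on one path and are equal or consecutive. If exactly one has a label bit set, they are a left vertex and its neighbor. If neither has, they are equal. The case of two side bits 1 is symmetric. If the side bits differ, all other bits agree. Then both words contain the same two complete names, and they are the middle vertices of one path. □

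Let $\Gamma$ be the subdivision of our graph given by Lemma 3. Each vertex has a *code* of $O(\log n)$ bits, and each corridor is a path $v_0,\dots,v_\Lambda$ with $n^2\le\Lambda=O(n^2\log n)$.

**The bits.** There are two kinds of control bits.

- The *single bits* are $k$ registers for copies of a code, 14 *gate bits*, and four *local bits* $y=(y_1,y_2,y_3,y_4)$.
- The *paired bits* form $L+2$ pairs, and the *value* of a pair is the sum of its two bits. Two of the values are called $a$ and $b$. The other $L$ values represent an address $j$ in a cyclic Gray code.

The number of control bits depends only on $n$, so $N$ is well defined. The order of the bits matters only for one-point crossover. From left to right it is:

1. the pair $b$;
2. the first half of the data;
3. the other pairs, the gate bits, $k/2$ code registers, $y_1$, $y_3$;
4. the second half of the data;
5. $y_2$, $y_4$, and the other $k/2$ code registers.

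The *check bit* of a point $z$ with address $j$ is
$$M(z):=(\text{sum of the first bits of all pairs})+a\,b\,x_{i(j)}.$$
The *color* of $z$ consists of its single bits, the values of its pairs, its syndrome, and its check bit. There are $n^{O(1)}$ colors.

**The function.** Each vertex of $\Gamma$ owns two colors. In both, all $k$ code registers hold the code of the vertex. For a corridor of type $\varepsilon$ from $(j,\kappa,s)$ to $(j',\kappa',s')$, the other entries are as follows.

| vertex | gate | address, syndrome | $a$ | $b$ | $y$ | $M$ |
|---|---|---|---|---|---|---|
| $v_0$ | $1^{14}$ | $j,\ s$ | 0 | 0 or 1 | $0000$ | 0 |
| $v_1$ | $0^{14}$ | $j,\ s$ | 1 | 0 or 1 | $0000$ | $\varepsilon b$ |
| $v_t$, $2\le t<\Lambda$ | $0^{14}$ | $j',\ s'$ | 0 | 0 | $y^{(t)}$ or $y^{(t)}+\tau_t$ | 0 |

Here $y^{(2)}=0000$. For even $t$ we put $\tau_t=1100$ and $y^{(t+1)}=y^{(t)}+1000$. For odd $t$ we put $\tau_t=0011$ and $y^{(t+1)}=y^{(t)}+0010$. The vertex $v_\Lambda$ is a junction and is covered by the first row.

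The *plateau* $S$ consists of all points whose color is owned by a vertex. With $\operatorname{dist}$ denoting Hamming distance, define
$$G_n(z):=n-\operatorname{dist}(z,S),\qquad F_n(z):=\begin{cases}n+1+\|z\|&\text{if }x=1^N,\\ G_n(z)&\text{otherwise.}\end{cases}$$
The unique optimum of $F_n$ is $1^n$.

**Lemma 4.** *The color of a point determines the multiset of the colors of its $n$ Hamming neighbors.*

*Proof.* Flipping a single bit changes only that entry of the color. Flipping $x_i$ adds $\sigma(e_i)$ to the syndrome, and it changes $M$ exactly if $a=b=1$ and $i=i(j)$. The two neighbors obtained by flipping one bit of a given pair have the same new pair values and opposite check bits. So their two colors are known as a set, whatever the data are. □

In particular, $\operatorname{dist}(z,S)$ depends only on the color of $z$ and can be found by breadth-first search on the colors. Hence $F_n$ is computable in polynomial time.

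**Proposition 5.** *A unary unbiased algorithm optimizes $F_n$ within $t$ evaluations with probability at most $t\,2^{r-N}=t\,n^{O(1)}2^{-n}$.*

*Proof.* The runs on $F_n$ and $G_n$ agree until a point with data $1^N$ is evaluated. So it suffices to show that on $G_n$ the $t$th point $z_t$ has data $1^N$ with probability at most $2^{r-N}$.

Let $\mathcal V$ be the space of real functions on $\{0,1\}^n$ that depend only on the color. It is closed under products. Let $A_\rho$ be the 0-1 matrix of the pairs of points at distance $\rho$. By Lemma 4, $A_1$ maps $\mathcal V$ into itself. The identity
$$A_1A_\rho=(\rho+1)A_{\rho+1}+(n-\rho+1)A_{\rho-1}$$
shows inductively that every $A_\rho$ does so.

Fix the random bits that the algorithm uses for its decisions, and fix the colors of $z_1,\dots,z_t$. These determine the fitness values and hence all parents and all numbers $\rho$. The parent relation is a forest. The probability of a sequence $(z_1,\dots,z_t)$ with the fixed colors is proportional to a product with one color indicator for each node and one entry of a symmetric matrix $A_\rho$ for each edge.

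Root the tree containing $z_t$ at $z_t$ and sum out the other variables, leaves first. Removing a leaf multiplies the factor at its neighbor by $A_\rho\psi$ for some $\psi\in\mathcal V$, so all node factors stay in $\mathcal V$. The other trees contribute constants. Thus the conditional distribution of $z_t$ lies in $\mathcal V$, which means that it is uniform on the color class of $z_t$.

In a color class, every data string with the right syndrome occurs equally often. There are at least $2^{N-r}$ such strings. □

## 5 The (2+1)GA on the Plateau

Until the proof of Theorem 12, the GA runs on $G_n$. Once both individuals are in $S$, only points of $S$ are accepted. All statements cover both crossover operators and both selection rules, and all estimates are uniform over the plateau.

A *site* $(v,x)$ consists of a vertex $v$ and data $x$ with the syndrome of $v$. We identify it with the set of points of $S$ that have this code and these data. The sites partition $S$. Each edge $vv'$ of $\Gamma$ leads to one *adjacent* site $(v',x')$. Here $x'=x$, except that $x'=x+e_{i(j)}$ on the edge $v_1v_2$ of a correcting corridor starting at address $j$.

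Let $Z$ be the group of translations that flip both bits of an even number of pairs. It preserves colors, and its nonzero elements have weight at least 4. Each site $U$ consists of two cosets of $Z$, one for each color. They are exchanged by a translation $\tau_U$:

- At a junction, $\tau_U$ flips the second bit of the pair $b$.
- At $v_1$, put $\theta:=x_{i(j)}+\varepsilon$. The condition on $M$ says that the first bits of the pairs sum to $\theta b$. So $\tau_U$ flips the second bit of the pair $b$ if $\theta=0$, and the first bit if $\theta=1$.
- At $v_t$ with $2\le t<\Lambda$, $\tau_U$ flips the two local bits given by $\tau_t$.

We call $u$ and $u+\tau_U$ *twins*. With the duplicate check, the *home populations* of $U$ are its twin pairs. Without the check, we fix one of the two colors of $U$, and the home populations are the pairs $\{u,u\}$ in $U$ of this color.

Suppose that the population contains a point of $U$. Then it becomes a home population of $U$ within two steps with probability $\Omega(n^{-2})$, without passing through any other home population. Indeed, one mutation of at most two bits suffices, followed by one copying step if there is no check. So the expected time until the next home population is always $O(n^2)$.

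Record the site whenever the population is a home population, including repetitions. The GA commutes with $Z$, and $Z$ is transitive on the home populations of each site. Hence the recorded sites form a Markov chain, the *site chain*. We write $\pi(U,V)$ for its transition probabilities. If every point of $U$ is within a constant distance $H$ of another site $V$, one mutation followed by the collapse just described gives
$$\pi(U,V)=\Omega(n^{-H-2}).\tag{1}$$

We first show that shortcuts are rare.

**Lemma 6.** (a) *Let the population lie in a site $U$. The offspring lies in a given adjacent site with probability at most $n^{-k}$, and at most $n^{-k-14}$ if one of the two sites belongs to a junction. It lies in a site neither equal nor adjacent to $U$ with probability $\tilde O(n^{-2k})$.*

(b) *If the population lies in the union of two adjacent sites, the offspring lies in a third site with probability $\tilde O(n^{-k})$.*

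*Proof.* Changing a code coordinate on which the parents agree takes $k$ specified flips, and changing the gate takes 14 more. This gives the first claim. In (a), a non-adjacent vertex requires changing two of the $O(\log n)$ code coordinates, by Lemma 3. In (b), a third vertex requires changing a coordinate on which the parents agree.

It remains to treat an offspring that has the vertex of one of the $O(1)$ permitted sites, but other data. The data of the base are within distance 1 of the data of that site. So the mutation of the data has a prescribed syndrome and weight at least $4k$. Two distinct vectors of weight $\omega$ with the same syndrome cannot share $\omega-2k$ ones, since their distance exceeds $4k$. Hence there are at most $\binom N{\omega-2k}$ of them, and the probability is at most
$$\sum_{\omega\ge2k}\binom N{\omega-2k}n^{-\omega}\le e\,n^{-2k}.\qquad\square$$

Let $q=1/(n-1)$ and $\varphi=(1-1/n)^n$. We say that $z$ is created at *rate* $W(z_1,z_2;z)$ if it is the offspring of $\{z_1,z_2\}$ with probability $\varphi W(z_1,z_2;z)$. A fixed base creates a point at distance $H$ at rate $q^H$. An offspring in $S$ that is not discarded as a duplicate replaces each of two parents in $S$ with probability $1/3$.

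A run is *confined* to a set if all offspring outside the set are discarded. Start a run confined to $U$ in a home population. Let $g(z_1,z_2)$ be the expected number of steps that begin with the population $\{z_1,z_2\}$, up to the next home population. For adjacent sites $U,V$ and $u\in U$, $w\in V$, let $h(u,w)$ be the probability that the run confined to $U\cup V$ and started at $\{u,w\}$ has both individuals in $V$ before it has both in $U$. Define
$$R(U,V):=\sum_{\{z_1,z_2\}\subseteq U}g(z_1,z_2)\sum_{z\in V}W(z_1,z_2;z)\bigl(h(z_1,z)+h(z_2,z)\bigr),$$
where $z_1=z_2$ is allowed if there is no check.

**Lemma 7.** *For adjacent sites, $\pi(U,V)=\frac\varphi3R(U,V)\pm O(n^{5-2k})$. This is $O(n^{2-k})$, and it is $O(n^{-k-12})$ if one of the sites belongs to a junction. The sites neither equal nor adjacent to $U$ have total transition probability $O(n^{5-2k})$.*

*Proof.* Consider the steps from a home population of $U$ to the next home population. Their expected number is $O(n^2)$. By Lemma 6, a point outside $U$ is accepted with probability $O(n^{2-k})$, and the first such point lies in a non-adjacent site with probability $\tilde O(n^{2-2k})$.

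Until this first acceptance, the run agrees with the run confined to $U$. So the expected numbers of visits before it differ from $g$ by $O(n^{2-k})\cdot O(n^2)$ in total. Each visit creates a point of $V$ with probability at most $n^{-k}$. Using $g$ therefore causes an error of $O(n^{4-2k})$.

Suppose that the first accepted outside point lies in an adjacent site $V'$. By Lemma 6, except with probability $\tilde O(n^{2-k})$, the run then agrees with the run confined to $U\cup V'$ until both individuals are in one site, and it stays in that site until it is at home. Using $h$ therefore causes an error of $\tilde O(n^{4-2k})$.

The upper bounds follow from $\sum g=O(n^2)$ and Lemma 6(a). □

Let $\nu\in\{1,2\}$ be the distance between twins in $U$. Given a twin pair, the base equals a specified parent with probability $c_\nu+o(1)$, where
$$c_1=\tfrac12,\qquad c_2=\tfrac{1-p}2+\tfrac p4.$$
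For $\nu=2$, each of the two points between the twins is the base with probability $p/4+o(1)$. These values also hold for one-point crossover, because half of the data lie between the two differing bits.

**Lemma 8.** *Without the check, $g$ has total mass 1 on the pairs $\{u,u\}$ of each of the two colors, mass $(2+o(1))q^\nu/c_\nu$ on the twin pairs, and mass $\tilde O(q^{\nu+2})$ on all other populations. With the check, it has mass 1 on the twin pairs and $\tilde O(q^2)$ on all other populations.*

*Proof.* Modulo $Z$, the confined run is a finite Markov chain in which home is one state that can be reached from all states. So $g$ is its stationary measure, normalized to 1 at home. From an equal pair or a twin pair, reaching one of the other populations requires at least $\nu+2$ flips of control bits. This has rate $\tilde O(q^{\nu+2})$.

With the check, each other population becomes a twin pair at rate $\Omega(q^\nu)$. Balancing the flows gives the claim.

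Without the check, translation by $\tau_U$ is a symmetry of the chain, so both classes of equal pairs have mass 1. Equal pairs are left at rate $O(q^\nu)$, and every unequal pair becomes an equal pair at rate $\Omega(1)$. Thus the unequal pairs have mass $O(q^\nu)$, and those that are not twin pairs have mass $\tilde O(q^{\nu+2})$. In units of $\varphi/3$, the flow into the twin pairs is $4q^\nu+\tilde O(q^{\nu+2})$, since there are two classes of equal pairs and either parent can be replaced. The flow out of the twin pairs is $2c_\nu+o(1)$ times their mass. □

Below, $K$ denotes the distance between two adjacent sites, and any population inside one of them creates points of the other at total rate $O(q^{K-1})$. So the "other populations" of Lemma 8 contribute $o(q^{K+1})$ to $R$ without the check and $o(q^K)$ with it. This is within the error terms of our calculations, and we omit them.

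Let $U_0,\dots,U_\Lambda$ be consecutive adjacent sites along a corridor. Put $\alpha_t=\pi(U_t,U_{t+1})$ and $\beta_t=\pi(U_t,U_{t-1})$. Crossover of twins can produce a base that is one bit closer to the next site, but none that is closer to the previous site. This creates a drift.

**Lemma 9.** *We have $\alpha_t=\Omega(n^{-k-1})$ for $2\le t\le\Lambda-2$, and $\beta_t/\alpha_t\le1-\Omega(1/n)$ for $3\le t\le\Lambda-2$.*

*Proof.* Let $U=U_t$ and $V=U_{t+1}$ with $2\le t\le\Lambda-2$, so that $K=k+1$. We take $t$ even. For odd $t$, exchange $(y_1,y_2)$ and $(y_3,y_4)$.

Let $u\in U$ have local bits $y^{(t)}$. Its twin $u'$ differs from it in $y_1,y_2$. Let $w\in V$ differ from $u$ in $y_1$ and $k$ code bits. Its twin $w'$ differs from $w$ in $y_3,y_4$. Both $u$ and $u'$ have distance $K$ from $w$ and distance $K+2$ from $w'$. All further points of $U\cup V$ differ from these four in at least four paired bits. Parents among the four create them at rate $\tilde O(q^4)$, and at rate $\tilde O(q^{k+4})$ if the code has to be changed by mutation. These rates are absorbed by the error terms below.

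Let $u^\circ$ be $u$ with $y_1$ flipped. It lies between $u$ and $u'$ and has distance $K-1$ from $w$. With $c=c_2$ and $d=p/4$ we obtain
$$W(u,u';w)=(d+o(1))\,q^{K-1},\qquad W(w,w';u),\ W(w,w';u')=(c+o(1))\,q^K.\tag{2}$$

Now consider the population $\{u,w\}$. The following also holds with $u$ and $u'$ exchanged.

- Under uniform crossover put $d'=p2^{-K}$ and $c'=(1-p)/2+d'$. Each parent is copied at rate $c'+o(1)$. The point $u'$ is created at rate $(d'+o(1))q$, through the base $u^\circ$. The point $w'$ is created at rate $(c'+o(1))q^2$.
- Under one-point crossover, the local bits lie between the two halves of the $k$ differing code bits. So the base either takes exactly half of these code bits from each parent, or it takes all local bits and at least half of these code bits from the same parent. Hence every new point of $U\cup V$ requires at least two flips. New points have total rate $O(q^2)$, and $w'$ has rate $\Theta(q^2)$.

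Put $\lambda=d/c$. Put $\lambda'=d'/c'$ for uniform crossover and $\lambda'=0$ for one-point crossover. Since $0<p<1$ and $K>2$, we have $\lambda>\lambda'$.

*Case 1: no duplicate check.* The two parents are copied at exactly the same rate, which is $\Omega(1)$. So $h(u,w)$ and $h(u',w)$ are $\frac12+O(q)$. The first change of $\{u,w\}$ leads to each of $\{u,u'\}$ and $\{u',w\}$ with probability $(\lambda'/2+o(1))q$. Apart from the two copying moves, all other changes have probability $O(q^2)$. Therefore
$$h(u,w),\ h(u',w)=\tfrac12-(\lambda'/4+o(1))\,q.$$
By Lemma 8 and (2), the equal pairs contribute $2q^K(1-\lambda'q/2+o(q))$ to $R(U,V)$, and the twin pairs contribute $(2\lambda+o(1))q^{K+1}$. In $R(V,U)$, the class of $\{w,w\}$ contributes $2q^K(1+\lambda'q/2+o(q))$, and the classes of $\{w',w'\}$ and $\{w,w'\}$ contribute $O(q^{K+2})$. Thus
$$R(U,V)=2q^K\bigl(1+(\lambda-\lambda'/2+o(1))q\bigr),\qquad R(V,U)=2q^K\bigl(1+(\lambda'/2+o(1))q\bigr).$$

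*Case 2: duplicate check and uniform crossover.* The population $\{u,w'\}$ creates $w$ at rate $\Omega(1)$ and all other new points at rate $o(1)$. Hence $h(u,w')=\frac12(1+h(u,w))+o(1)$. Conditioning on the first change of $\{u,w\}$ gives
$$h(u,w)=\bigl(\tfrac12+o(1)\bigr)h(u',w)+\frac{q}{2\lambda'}\bigl(1+h(u,w')+o(1)\bigr).$$
The same equations hold with $u$ and $u'$ exchanged. They show first that $h(u,w)$ and $h(u',w)$ are $O(q)$, and then that both equal $(3/(2\lambda')+o(1))q$. By (2),
$$R(U,V)=(3c\lambda/\lambda'+o(1))\,q^K,\qquad R(V,U)=2\bigl(1+\tfrac12\bigr)(c+o(1))\,q^K=(3c+o(1))\,q^K.$$

*Case 3: duplicate check and one-point crossover.* The first change of $\{u,w\}$ leads to $\{w,w'\}$ with probability $\Omega(1)$. So (2) gives $R(U,V)=\Omega(q^{K-1})$ and $R(V,U)=O(q^K)$.

These estimates do not depend on $t$. In each case the forward value is $\Omega(q^K)$ and exceeds the backward value by a factor of at least $1+\Omega(q)$. The error in Lemma 7 is $o(q^{K+1})$, which completes the proof. □

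The first edge of a corridor reads a data bit. If $\theta=0$, the shortest moves from two twins across this edge lead to two twins. If $\theta=1$, they do not, and crossover then tends to pull the population back.

**Lemma 10.** *We have $\alpha_0=\Theta(n^{-k-15})$. At a junction site with address $j$ and data $x$, the value $\alpha_0$ of the corridor of type $x_{i(j)}$ exceeds that of the other corridor by a factor of at least $1+\Omega(1/n)$.*

*Proof.* Let $U=U_0$, $V=U_1$, and $K=k+15$. The corridor of type $x_{i(j)}$ is the one with $\theta=0$.

To get from $u\in U$ into $V$, one has to flip $k$ code bits, the 14 gate bits, and one bit of the pair $a$. The two choices in the pair $a$ give opposite check bits. So $V$ contains exactly one point $w$ at distance $K$ from $u$, the *partner* of $u$. It contains exactly two points at distance $K+1$, one for each bit of the pair $b$. Mutation of $u$ creates the remaining points of $V$ at total rate $\tilde O(q^{K+2})$. Let $u'$ and $w'$ be the twins of $u$ and $w$.

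We claim that there is a constant $\eta>0$ such that
$$h(u,w)=\tfrac12+\delta,\qquad h(u',w)=\tfrac12-\theta\eta+o(1),\qquad h(u,w')=\tfrac12+\theta\eta+o(1),\tag{3}$$
where $\delta=o(q)$ without the check and $\delta=o(1)$ with it.

If $\theta=0$, then $\tau_U=\tau_V$, so $U$ and $V$ are cosets of the same group. For $z\in U$ and $z'\in V$, translation by $z+z'$ exchanges $U$ and $V$ and preserves the population $\{z,z'\}$. Hence $h$ is identically $\frac12$.

Let $\theta=1$. Then $\tau_U$ and $\tau_V$ flip different bits. Apart from the parents, the only point of $U\cup V$ in the subcube spanned by $u'$ and $w$ is $u$. It is created at rate $d+o(1)$, and each parent is copied at rate $c+o(1)$, where now
$$(c,d)=\Bigl(\tfrac{1-p}2+p2^{-K-1},\ p2^{-K-1}\Bigr)\qquad\text{or}\qquad(c,d)=\Bigl(\tfrac{1-p}2,\ \tfrac p4\Bigr)$$
for uniform or one-point crossover, respectively. For the latter, recall that half of the data separate the pair $b$ from the other control bits. All other points have total rate $o(1)$. With the check, copies are discarded, and we put $c=0$. The same description applies to $\{u,w'\}$ with the intermediate point $w$.

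Let $\eta=d/(4c+4d)\le\frac14$ and define $\delta=h(u,w)-\frac12$. Conditioning on the first change gives
$$h(u',w)=\frac{c+d\,h(u,w)}{2c+2d}+o(1)=\tfrac12-\eta+2\eta\delta+o(1),$$
and in the same way $h(u,w')=\frac12+\eta+2\eta\delta+o(1)$.

The population $\{u,w\}$ creates $u'$ by one flip from the base $u$, and $w'$ by one flip from the equally likely base $w$. All other ways to create a new point of $U\cup V$ need at least two flips. So $u'$ and $w'$ both have rate $A+O(q^2)$ for some $A=\Theta(q)$, and the other new points have total rate $\tilde O(q^2)$. Let $B$ be the common rate at which each parent is copied, with $B=0$ under the check. The effects of the two copying moves cancel, and so do those of the moves to $\{u,u'\}$ and $\{w,w'\}$. What remains is
$$(2B+4A)\,\delta=A\bigl(h(u',w)+h(u,w')-1\bigr)+\tilde O(q^2)=A\bigl(4\eta\delta+o(1)\bigr).$$
Without the check $B=\Omega(1)$, so $\delta=o(q)$. With the check we get $\delta=o(1)$. This proves (3).

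The two points of $V$ at distance $K+1$ from $u$ have $h$-values summing to $1+o(1)$. This is clear for $\theta=0$. For $\theta=1$ they are $w'$ and the partner of $u'$, and it follows from (3). A twin pair creates each of its two partners at rate $(\frac12+o(1))q^K$, and the two populations that can result have $h$-values summing to $1-\theta\eta+o(1)$. With the check, this gives
$$R(U,V)=(1-\theta\eta+o(1))\,q^K.$$
Without the check, the twin pairs have mass $(4+o(1))q$ by Lemma 8, and
$$R(U,V)=2q^K(1+2q)+4q^{K+1}(1-\theta\eta)+o(q^{K+1}).$$
The error $O(n^{-95})$ in Lemma 7 is $o(q^{K+1})$, since $K=65$. □

For the next lemma we modify the site chain by turning every transition to a non-adjacent site into a loop. A *passage* is the part of the run from a junction site until a different junction site is reached.

**Lemma 11.** *In the modified chain, a junction site is reached from every site in expected time $O(n^{k+36})$, and a passage takes expected time $O(n^{k+39})$. A passage traverses a corridor backwards with probability $e^{-\Omega(n)}$. From a junction site with address $j$ and data $x$, it traverses the outgoing corridor of type $x_{i(j)}$ with probability at least $\frac12+\Omega(1/n)$.*

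*Proof.* From any point of $U_1$ one reaches $U_2$ by flipping $k$ code bits, at most one data bit, at most one address bit, at most one bit of the pair $b$, and the bit of the pair $a$ that gives the right check bit. From any point of $U_{\Lambda-1}$ one reaches $U_\Lambda$ by flipping $k$ code bits, the gate, and at most four local bits. By (1),
$$\alpha_1=\Omega(n^{-k-6}),\qquad\alpha_{\Lambda-1}=\Omega(n^{-k-20}).$$
Together with Lemmas 7 and 9 this yields
$$\beta_1/\alpha_1=O(n^{-6}),\qquad\beta_2/\alpha_2=O(n^3),\qquad\beta_{\Lambda-1}/\alpha_{\Lambda-1}=O(n^{22}),$$
while all ratios in between are at most $1-\Omega(1/n)$.

Inside a corridor the chain is a birth-and-death chain. Put $\xi_t=\prod_{l=1}^t\beta_l/\alpha_l$ for $0\le t<\Lambda$. Then $\xi_0=1$, $\sum_{t\ge1}\xi_t=O(n^{-2})$, and $\xi_{\Lambda-1}=e^{-\Omega(n)}$ because $\Lambda\ge n^2$. By the gambler's ruin formula, the probability of reaching $U_0$ before $U_\Lambda$ from $U_l$ is $\sum_{t\ge l}\xi_t\big/\sum_{t\ge0}\xi_t$. This is $O(n^{-2})$ for $l=1$ and $e^{-\Omega(n)}$ for $l=\Lambda-1$.

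Consider one step at a junction site. It starts a complete traversal of a given outgoing corridor with probability $\alpha_0(1-O(n^{-2}))$. It starts a complete backward traversal of one of the at most four incoming corridors with probability $e^{-\Omega(n)}$. The claims on probabilities now follow from Lemma 10.

To bound the time spent inside a corridor, turn the move from $U_1$ to $U_0$ into a loop. This can only delay the exit. The expected time from $U_t$ to $U_{t+1}$ is then
$$\sum_{m=1}^t\frac1{\alpha_m}\prod_{l=m+1}^t\frac{\beta_l}{\alpha_l}.$$
Each term is $O(n^{k+6}\cdot n^3\cdot n^{22})$. So the corridor is left in expected time $O(\Lambda^2n^{k+31})=O(n^{k+36})$.

A passage spends $O(n^{k+15})$ expected steps at its initial site. By Lemma 7, each of them enters a corridor with probability $O(n^{-k-12})$. Hence there are $O(n^3)$ entries in expectation, and the expected length of the passage is $O(n^{k+39})$. □

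**Theorem 12.** *Let $p\in(0,1)$ be constant. With uniform or one-point crossover, and with or without the duplicate check, the* (2+1)GA *optimizes $F_n$ in expected time $O(n^{95})$ from every initial population.*

*Proof.* Consider first the modified site chain, started anywhere and stopped at the first backward passage. A *test* is a sequence of passages that ends when the address changes from $j$ to $j+1$. The data do not change before its last passage. By Lemma 11, the counter moves with bias $\Omega(1/n)$, upwards if $x_{i(j)}=1$ and downwards otherwise.

Comparison with a biased random walk shows that a test takes $O(n^3)$ passages in expectation. If it starts with counter 0, it ends at the wrong boundary with probability at most $(1-\Omega(1/n))^{n^2}=e^{-\Omega(n)}$. A test that ends at the right boundary leaves $x_{i(j)}=1$ and changes no other data bit.

Every test after the first starts with counter 0, and $2^L$ consecutive tests cover all data bits. The first $2^L+1$ tests take $O(n^4)$ passages in expectation, hence $O(n^{k+43})$ expected steps of the chain. The probability of a backward passage, or of a wrong test after the first, is $e^{-\Omega(n)}$. By Markov's inequality, there is $T=O(n^{k+43})$ such that the data $1^N$ are reached within $T$ steps with probability at least $2/3$.

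By Lemma 7, the true and the modified chain can be coupled to agree for $T$ steps except with probability $O(Tn^{5-2k})=O(n^{48-k})=o(1)$. Since the starting site was arbitrary, the true site chain reaches the data $1^N$ in $O(T)$ expected steps. Given the past, each of these takes $O(n^2)$ expected steps of the GA. This gives $O(n^{k+45})=O(n^{95})$ expected steps of the GA on $G_n$, once a home population has been reached.

Every point outside $S$ has a Hamming neighbor with a larger value of $G_n$. So from any population the better individual reaches $S$ in expected time $O(n^2)$, and a home population follows after $O(n^2)$ further expected steps.

Finally, the runs on $F_n$ and $G_n$ agree until a point with data $1^N$ is created. From then on, flipping any zero of the better individual increases $F_n$, and $1^n$ is found in expected time $O(n^2)$. □

## Conclusions

Two individuals and a standard crossover operator, with no mechanism for diversity, can solve in polynomial expected time a problem on which unary unbiased algorithms gain only a polynomial factor over random search. One function serves for both crossover operators and for both selection rules. The GA does not assemble distant building blocks on this function. It accumulates small biases that crossover creates between nearby points of equal fitness.

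The bound of Theorem 12 has a much higher degree than the bounds of Storch and Wegener. Theorem 2 has the optimal order, but it needs the duplicate check and one-point crossover, and it bounds the success probability rather than the expectation. It remains open whether expected time $O(n\log n)$ is compatible with a lower bound of $2^n/n^{O(1)}$. Neither of our lower bounds covers mutation operators that depend on the order of the bit positions.

## References

Dang, D.-C., Friedrich, T., Kötzing, T., Krejca, M.S., Lehre, P.K., Oliveto, P.S., Sudholt, D., and Sutton, A.M. (2018). Escaping local optima using crossover with emergent diversity. IEEE Trans. on Evolutionary Computation 22, 484–497.

Dang, D.-C., Opris, A., and Sudholt, D. (2023). Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. arXiv:2301.13687.

Fudenberg, D. and Imhof, L.A. (2006). Imitation processes with small mutations. Journal of Economic Theory 131, 251–262.

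Godsil, C. and Royle, G. (2001). *Algebraic Graph Theory.* Springer, New York.

Horn, J., Goldberg, D.E., and Deb, K. (1994). Long path problems. Proc. of PPSN III, LNCS 866, 149–158.

Jansen, T. and Wegener, I. (2005). Real royal road functions — where crossover provably is essential. Discrete Applied Mathematics 149, 111–125.

Klug, A., Park, S.-C., and Krug, J. (2019). Recombination and mutational robustness in neutral fitness landscapes. PLoS Computational Biology 15, e1006884.

Lehre, P.K. and Witt, C. (2012). Black-box search by unbiased variation. Algorithmica 64, 623–642.

MacWilliams, F.J. and Sloane, N.J.A. (1977). *The Theory of Error-Correcting Codes.* North-Holland, Amsterdam.

Opris, A. and Antipov, D. (2026). Parent selection mechanisms in elitist crossover-based algorithms. Proc. of GECCO 2026. arXiv:2604.04083.

Storch, T. and Wegener, I. (2004). Real royal road functions for constant population size. Technical Report CI-167/04, SFB 531, University of Dortmund.

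Sudholt, D. (2005). Crossover is provably essential for the Ising model on trees. Proc. of GECCO 2005, 1161–1167.

Vasil'ev, Yu.L. (1962). On nongroup close-packed codes (in Russian). Problemy Kibernetiki 8, 337–339.
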